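# Weighting automata with failure transitions: a complexity dichotomy for smooth $f$-divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Suresh, Roark, Riley and Schogol weight a fixed deterministic automaton with failure transitions so as to minimize the Kullback–Leibler (KL) divergence from a source. We determine which other divergences could take its place when the source is given as a corpus. For every $f$-divergence whose generator has a continuous, positive second derivative, one explicit inequality decides the matter. If it holds, near-optimal weights can be found in polynomial time, under a mild computability assumption. If it fails, the optimum is NP-hard to estimate within an additive constant, even for backoff bigram topologies and two-word sentences. Unless P = NP, every tractable divergence in this class therefore dominates a multiple of KL, and a rational Rényi order $\alpha>0$ is tractable exactly when $\alpha\ge1$. Total variation is also hard. Under the Unique Games Conjecture, it is hard even to tell a nearly perfect fit from a nearly disjoint one. Without failure transitions, the Rényi threshold drops to $1-1/\ell$ when each sentence involves at most $\ell\ge3$ choices.

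## 1 Introduction

Let $p_s$ be a distribution over sentences, and let $A$ be an unweighted deterministic automaton, called the *topology*. Each probabilistic weighting of $A$ defines a model $p_a$. Suresh et al. [20] seek the weighting that minimizes
$$\sum_x p_s(x)\log\frac{p_s(x)}{p_a(x)}.$$
They allow $A$ to contain *failure transitions*, which is how backoff $k$-gram models are represented. We ask how far this program extends when the objective is replaced by
$$\sum_x p_s(x)\,g\!\left(\frac{p_a(x)}{p_s(x)}\right)$$
for another convex function $g$.

There are good reasons to want other objectives. A small target cannot represent everything its source does, and KL obliges it to cover every sentence regardless. Hellinger distance is a classical robust alternative [3]. Reverse KL, Jensen–Shannon and total variation are all used to distill language models [12, 22].

A small example shows what is at stake. Take words $a_1,\dots,a_k$ and $b_1,\dots,b_k$, with indices modulo $k$. Suppose that a corpus contains each sentence $a_ib_i$ twice and each $a_ib_{i+1}$ once, and that a bigram topology scores all these pairs by backing off. Every weighting then satisfies
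$$\prod_i p_a(a_ib_i)=\prod_i p_a(a_ib_{i+1}),$$
whereas the two products for the source differ by a factor $2^k$. The KL solution makes all $2k$ sentences equally likely and is at total variation distance $1/6$. Shrinking a single sentence $a_ib_i$ by $2^{-k}$ and renormalizing gives distance at most $2/(3k)$. The second solution is much closer, but it requires choosing a sentence to give up. In a larger topology such choices interact.

We identify exactly when this makes the problem hard. Suppose that $g''$ is continuous and positive, and put $\psi(t)=tg'(t)$. Call $g$ *tame* if
$$\sup_{\mathbb E T=1}\mathbb E\,\psi(T)\ \le\ \inf_{t>0}\psi'(t),\tag{1}$$
where $T$ ranges over positive random variables with finitely many values. For sources given as a corpus, we prove the following.

- If $g$ is tame, the weighting problem is solvable in polynomial time, provided that $g$ and one associated constant can be evaluated efficiently (Theorem 1).
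- If $g$ is not tame, the optimum is NP-hard to estimate within an additive constant. The same holds for total variation (Theorem 2).
- Under the Unique Games Conjecture, no constant-factor approximation is possible for any nontrivial $g$ with $g(0)<\infty$, unless P = NP (Theorem 3).
- Failure transitions move the boundary. With them, the critical Rényi order is $1$. Without them, it is $1-1/\ell$ for sentences that make at most $\ell\ge3$ choices (Theorem 4).

Section 2 describes earlier work. Section 3 develops the criterion and the constructions behind it. Section 4 derives the algorithm and the lower bounds. Section 5 summarizes the results and their limits.

## 2 Related work

We first consider the weighting of automata, and then related optimization problems.

For deterministic topologies without failure transitions, KL is minimized by normalizing expected counts. Suresh et al. [20] extend this to backoff-complete topologies, using an iteration that converges to a stationary point. Abe and Warmuth [1] show that likelihood maximization is hard for nondeterministic topologies. Mohri and Yang [17] fit $k$-gram models to automata under the Rényi divergence of order $\infty$ by convex optimization. Some distances between probabilistic automata are hard even to evaluate [5]. That difficulty is absent here, because our sources are explicit and our targets are deterministic.

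The backed-off part of a bigram model is a rank-one matrix with some entries removed. In statistics this is the quasi-independence model [11]. Its negative log-likelihood is convex in logarithmic coordinates, as for any log-linear model [7]. Rank-one approximation is NP-hard for squared error with missing entries, by Gillis and Glineur [9], and for the $\ell_1$ norm, by Gillis and Vavasis [10]. These are the closest precedents we know for Theorem 2. For language models, Rohatgi et al. [19] prove computational lower bounds for Hellinger approximation by autoregressive linear models, under a cryptographic assumption.

Our reduction passes through sums of functions of differences of variables. The contrast between convex and nonconvex functions is familiar in that setting [14]. Thapper and Živný [21] classify finite-valued constraint problems over finite domains, where hardness always comes from expressing Max-Cut. We follow that general strategy.

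The present work differs in three ways. It classifies a whole family of objectives. Its variables are continuous and are coupled by normalization, which affects where the boundary lies. Finally, its hard instances are backoff bigram topologies, the simplest targets with failure transitions in [20].

## 3 Theoretical analysis

### 3.1 Probabilistic models and divergences

A sentence is a string of words followed by an end symbol $\dashv$. A *corpus* is a finite list of sentences, with repetitions allowed. The source $p_s$ is its empirical distribution, and $X$ is the support of $p_s$.

A *generator* is a convex function $g:(0,\infty)\to\mathbb R$ with $g(1)=0$. Write $g(0)=\lim_{t\to0}g(t)$ and $g'(\infty)=\lim_{t\to\infty}g(t)/t$. Either may be infinite. The associated $f$-divergence [6] is
$$D_g(p_s\|p_a)=\sum_{x\in X}p_s(x)\,g\!\left(\frac{p_a(x)}{p_s(x)}\right)+g'(\infty)\bigl(1-p_a(X)\bigr),$$
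with $\infty\cdot0=0$.

We call $g$ *smooth* if $g''$ is continuous and positive. For such $g$, let
$$\psi(t)=tg'(t),\qquad \kappa_g=\sup_{\mathbb ET=1}\mathbb E\,\psi(T),\qquad \lambda_g=\inf_{t>0}\psi'(t).$$
Thus $g$ is tame when $\kappa_g\le\lambda_g$. We always have $\kappa_g\ge\psi(1)$ and $\lambda_g\le\psi'(1)$. Adding $c(t-1)$ to $g$ leaves $D_g$ unchanged and adds $c$ to both constants, so tameness is a property of the divergence.

Table 1 gives examples. The Rényi divergence of order $\alpha$ is an increasing function of the corresponding $D_g$.

| Divergence | $g(t)$ | Constants | Tame |
|---|---|---|---|
| KL | $-\log t$ | $\kappa_g=-1,\ \lambda_g=0$ | yes |
| Rényi, $\alpha>1$ | $t^{1-\alpha}-1$ | $\kappa_g=1-\alpha,\ \lambda_g=0$ | yes |
| Rényi, $0<\alpha<1$ (Hellinger at $\frac12$) | $1-t^{1-\alpha}$ | $\lambda_g=-\infty$ | no |
| Reverse KL | $t\log t$ | $\lambda_g=-\infty$ | no |
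| Jensen–Shannon | $\frac t2\log t-\frac{1+t}2\log\frac{1+t}2$ | $\lambda_g=-\infty$ | no |
| KL plus $\varepsilon$ times reverse KL | $-\log t+\varepsilon t\log t$ | $\lambda_g=-\infty$ | no |
| KL plus a quadratic term | $-\log t+\varepsilon(t-1)^2$ | $\kappa_g=\infty$ | no |

*Table 1: The criterion for some smooth divergences. Here $\varepsilon>0$ is arbitrary.*

**Lemma 1.** *If $g$ is smooth and tame, there is $c>0$ such that $D_g\ge c\,D_{\mathrm{KL}}$.*

*Proof.* Normalize so that $g'(1)=0$. Then $\lambda_g\ge\kappa_g\ge\psi(1)=0$, so $\psi$ is nondecreasing. The function $r(t)=\psi(t)/(t-1)$, with $r(1)=g''(1)$, is continuous and positive. It is at least $|\psi(1/2)|$ for $t\le1/2$ and at least $g'(2)$ for $t\ge2$. Hence $r\ge c$ for some $c>0$.

Integrating $g'(t)=r(t)(1-1/t)$ from $1$ gives $g(t)\ge c(t-1-\log t)$. The function $t-1-\log t$ generates KL. ∎

### 3.2 Weighted finite automata with failure transitions

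We use the automata of [20]. A topology has an initial state and a final state, and the final state has no outgoing transitions. Each state has at most one transition for each symbol and at most one failure transition, labeled $\varphi$. The failure transition is followed only when the next symbol has no transition at the current state. There are no $\varphi$-cycles. We assume that every state can reach the final state by reading some string.

A *weighting* $w$ gives each transition a nonnegative weight. If the symbol $y$ can be read from the state $q$, let $w^*(q,y)$ be the product of the weights used to read it, including those of failure transitions. The weight $w(x)$ of an accepted sentence is the product of these quantities along its path.

The *outflow* of a nonfinal state $q$ is $\sum_y w^*(q,y)$. A weighting is *probabilistic* if every outflow equals $1$, and we then write $p_a(x)=w(x)$. Zero weights are allowed: we do not impose the numerical floor used by the iteration in [20].

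Given a topology and a corpus that it accepts, let $\mathrm{opt}_g$ be the infimum of $D_g(p_s\|p_a)$ over probabilistic weightings.

Tameness lets us relax the outflow constraints to inequalities. Fix a smooth tame $g$ and a number $\lambda\in[\kappa_g,\lambda_g]$. Put $h(t)=g(t)-\lambda(t-1)$ and $\gamma=h'(\infty)$, and define
$$J(w)=\sum_{x\in X}p_s(x)\,h\!\left(\frac{w(x)}{p_s(x)}\right)+\gamma\sum_{x\notin X}w(x).\tag{2}$$
The second sum runs over accepted sentences.

**Lemma 2.** *We have $0\le\gamma<\infty$. In the coordinates $\theta=\log w$, the positive weightings with all outflows at most $1$ form a convex set, and $J$ is convex on it. Each such $w$ can be normalized to a probabilistic weighting with $D_g(p_s\|p_a)\le J(w)$.*

*Proof.* Let $\psi_h(t)=th'(t)=\psi(t)-\lambda t$. Since $\lambda\le\lambda_g$, this function is nondecreasing. Hence $h(e^z)$ is convex in $z$, and $\gamma=\lim_{t\to\infty}\psi_h(t)/t\ge0$.

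Since $\lambda\ge\kappa_g$, we have $\mathbb E\psi_h(T)\le0$ whenever $\mathbb ET=1$. Suppose instead that $\mathbb ET=m<1$. Replace $T$ by a large constant $M$ with probability $(1-m)/(M-m)$, which makes the mean $1$. Letting $M\to\infty$ gives
$$\mathbb E\,\psi_h(T)+\gamma(1-\mathbb ET)\le0.\tag{3}$$
In particular, $\gamma$ is finite. Each $w^*(q,y)$ and each $w(x)$ is the exponential of a linear function of $\theta$, so both convexity claims follow.

Let $Z(q)\in(0,1]$ be the total weight of the strings leading from $q$ to the final state, and let $Z$ be its value at the initial state. Multiply the weight of each transition from $q$ to $q'$, including each failure transition, by $Z(q')/Z(q)$. This is weight pushing [16]. The factors telescope, so the new weighting is probabilistic and $p_a(x)=w(x)/Z$.

Let $j(s)$ be the value of (2) when all sentence weights are multiplied by $s$. Let $T=w(x)/p_s(x)$ for $x\sim p_s$. For $1\le s\le1/Z$, inequality (3) gives
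$$s\,j'(s)=\mathbb E\,\psi_h(sT)+\gamma s\,(Z-\mathbb ET)\le\gamma(sZ-1)\le0.$$
Therefore $D_g(p_s\|p_a)=j(1/Z)\le j(1)=J(w)$. ∎

Our lower bounds use *bigram topologies*. These have an initial state, a state for each word, a unigram state and a final state. Reading a word leads to that word's state. The unigram state lists every symbol. Each other nonfinal state lists a proper subset of the symbols and has a failure transition to the unigram state. Such a topology is backoff-complete in the sense of [20].

Let $\Gamma$ be a bipartite graph with sides $U,V$ and no isolated vertices. Give its edges positive rational weights $c_e$ with total $C$. Take $U\cup V$ as the vocabulary and put $p_s(q\,y\dashv)=c_{qy}/C$ for each edge $qy$. Define the bigram topology $A_\Gamma$ as follows:

- the initial state lists the words in $U$;
- each state $q\in U$ lists every symbol except its neighbors in $\Gamma$;
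- each state $y\in V$ lists only $\dashv$.

A *product measure* on $\Gamma$ has the form $\mu_{qy}=u_qv_y$ with $u,v>0$. Its *mass* is $\sum_e\mu_e$, and the *ratio* of an edge is $\mu_e/c_e$.

**Lemma 3.** *For this source and topology, and any generator $g$,*
$$C\cdot\mathrm{opt}_g=\inf\Big\{\sum_e c_e\,g(\mu_e/c_e):\ \mu\text{ is a product measure of mass }C\Big\}.$$

*Proof.* Rescale so that $C=1$. Given $\mu$, put $v_+=\sum_yv_y$, and let $d_q$ be the sum of $v_y$ over the neighbors of $q$. Assign the following weights:

- $u_qd_q$ to the initial transition on $q\in U$;
- $v_+/d_q$ to the failure transition of $q\in U$;
- $v_y/v_+$ to the unigram transition on $y\in V$;
- $1$ to the transition on $\dashv$ from each $y\in V$;
- $0$ to all other transitions.

This weighting is probabilistic, and $p_a(q\,y\dashv)=\mu_{qy}$.

Conversely, every probabilistic weighting has $p_a(q\,y\dashv)=u_qv_y$ on the edges, for some $u,v\ge0$. Let $s=p_a(X)\le1$. Convexity gives $g(t')-g(t)\le(t'-t)\,g'(\infty)$ for $t'>t\ge0$.

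If $s>0$, this inequality shows that replacing $p_a$ by $p_a/s$ on $X$ does not increase the divergence. When the divergence is finite, zeros in $u,v$ can then be removed at arbitrarily small cost. If $s=0$, the divergence is $g(0)+g'(\infty)$, which by the same inequality is at least the value of every product measure of mass $1$. ∎

### 3.3 Divergences that are not tame

To cover total variation as well, let $g$ be any generator that is differentiable outside a finite set. Let $T$ be a positive random variable of mean $1$ with finitely many values. Assume that its values and probabilities are rational and that $g$ is differentiable at each value. Put $\kappa=\mathbb E\psi(T)$. We call $T$ a *witness* if

1. $g(t)-\kappa t$ has a unique minimizer $t_*\in(0,\infty)$, and
2. $g(e^z)-\kappa e^z$ is strictly concave on some interval.

**Lemma 4.** *Every smooth generator that is not tame has a witness. So does the total variation generator $g(t)=|t-1|/2$.*

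*Proof.* In the smooth case, choose $T$ with $\kappa=\mathbb E\psi(T)>\lambda_g$. This inequality survives if we perturb the values and probabilities slightly to rationals and divide by the mean.

Since $\mathbb ET=1$, the number $\kappa=\mathbb E[Tg'(T)]$ is an average of values of $g'$. It therefore equals $g'(t_*)$ for a unique $t_*$. At $t=e^z$, the second derivative of $g(e^z)-\kappa e^z$ is $t(\psi'(t)-\kappa)$. This is negative on some interval.

For total variation, let $T$ equal $2/3$ with probability $3/4$ and $2$ otherwise. Then $\kappa=0$ and $t_*=1$. For $z<0$ we have $g(e^z)=(1-e^z)/2$, which is strictly concave. ∎

Fix a witness for the rest of this section, and define
$$G(t)=g(t)-g(t_*)-\kappa(t-t_*),\qquad H(z)=G(t_*e^z).$$
The function $G$ is convex and nonnegative, and it vanishes only at $t_*$. Consequently, $H(0)=0$ and $H$ is strictly decreasing on $(-\infty,0]$. On $[0,\infty)$ it is strictly increasing, strictly convex and unbounded. It is also strictly concave on some interval.

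The *cost* of a product measure is $\sum_ec_eG(\mu_e/c_e)$. For measures of mass $C$, the cost differs from the objective in Lemma 3 by $C$ times a constant.

We need three constructions. The first is a *reservoir*. It will absorb any surplus or shortfall of mass, so that the rest of the graph can minimize its cost freely.

**Lemma 5.** *For every $\xi>0$ there is a complete bipartite graph, with positive rational weights summing to $1$, such that:*

1. *every product measure, of any mass, costs at least $\mathbb EG(T)-\xi$;*
2. *for every $s>0$, some product measure of mass $s$ costs $\mathbb EG(sT)$.*

*Proof.* Let $T$ take the value $t_k$ with probability $\pi_k$. The numbers $f_k=\pi_kt_k$ sum to $1$, and
$$\sum_kf_kG'(t_k)=\mathbb E[TG'(T)]=0.\tag{4}$$
Let $N$ be a large multiple of the denominators of the $f_k$. Given a coloring of an $N\times N$ array, let $Y$ be the matrix with entry $G'(t_k)$ in each cell of color $k$.

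There is a coloring with exactly $f_kN^2$ cells of each color $k$ and spectral norm $\|Y\|=O(N^{3/4})$. To see this, color the cells independently with probabilities $f_k$. By (4), the entries of $Y$ are bounded and have mean zero, so $\mathbb E\operatorname{tr}\bigl((YY^{\mathsf T})^2\bigr)=O(N^3)$. The color counts deviate from their targets by $O(N)$ in expectation. By Markov's inequality, some coloring satisfies both bounds up to constants. Recoloring $O(N)$ cells corrects the counts and changes $Y$ by $O(\sqrt N)$ in Frobenius norm.

Give each cell of color $k$ the weight $c=1/(N^2t_k)$. Color $k$ then has total weight $\pi_k$, and the constant measure $s/N^2$ proves claim 2.

For claim 1, let $\mu_{ij}=u_iv_j$ have mass $s=\|u\|_1\|v\|_1$. By Jensen's inequality its cost is at least $G(s)$. Since $G(s)\to\infty$, we may assume that $s$ is bounded by a constant independent of $N$.

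Call row $i$ *heavy* if $u_i>N^{-7/8}\|u\|_1$, and define heavy columns in the same way. At most a fraction $2N^{-1/8}$ of the cells lie in a heavy row or column. On these cells use $G\ge0$. On the others use the tangent bound
$$c\,G(\mu/c)\ge c\,\bigl(G(t_k)-t_kG'(t_k)\bigr)+\mu\,G'(t_k).$$
By (4), the first term on the right sums to $\mathbb EG(T)$ over all cells. Omitting the heavy rows and columns changes this sum by $O(N^{-1/8})$.

Let $u',v'$ be $u,v$ with their heavy entries set to zero. The second term sums to
$$u'^{\mathsf T}Yv'\ge-\|Y\|\,\|u'\|_2\|v'\|_2\ge-\|Y\|\,N^{-7/8}s=-O(N^{-1/8}).$$
Taking $N$ large proves claim 1. ∎

The second construction implements a term $cH(\log u_q-\log u_{q'}+b)$. Join $q,q'\in U$ by a path of four edges through three new vertices. Let the edge weights be $c_1,\dots,c_4$, in order from $q$, and put $\zeta_k=\log\bigl(\mu_k/(c_kt_*)\bigr)$. The values at the three inner vertices cancel in the alternating sum:
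$$\zeta_1-\zeta_2+\zeta_3-\zeta_4=\log\frac{u_q}{u_{q'}}+\log\frac{c_2c_4}{c_1c_3}.\tag{5}$$
For fixed $u_q,u_{q'}$, every solution of (5) is attained by choosing the inner values in order along the path.

**Lemma 6.** *Let $c$ and $e^b$ be positive rationals, and let $R,\xi>0$. The path has rational weights for which the following holds for all $u_q,u_{q'}>0$, with $d=\log(u_q/u_{q'})+b$.*

1. *Every choice of inner values costs at least $\min\{cH(d),R\}-\xi$.*
2. *Some choice has ratios $t_*,t_*,t_*e^d,t_*$ and costs $cH(d)$.*

*Proof.* Use the weights $\bigl(K^2/(ce^b),\,K,\,c,\,K\bigr)$ for a large integer $K$. The right side of (5) is then $d$. Taking $\zeta_3=d$ and the other $\zeta_k$ zero proves claim 2.

The function $\min\{cH,R\}$ is continuous and has finite limits at $\pm\infty$, so it is uniformly continuous. Choose $r>0$ such that moving its argument by at most $3r$ changes it by at most $\xi$.

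If $|\zeta_1|,|\zeta_2|,|\zeta_4|\le r$, then $|\zeta_3-d|\le3r$, and the third edge alone gives claim 1. Otherwise, one of the other three edges costs at least its weight times $\min\{H(r),H(-r)\}$. This exceeds $R$ when $K$ is large. ∎

The third construction is a *switch*. It is a function with tied minima that lie close enough together to interact through the concave part of $H$. Write
$$F_b(z)=H(b+z)+H(b-z).$$
Choose $a$ and $\delta>0$ such that $e^a$ is rational and $H$ is strictly concave on $[a-\delta,a+\delta]$. Then $F_a$ is even and strictly concave on $[-\delta,\delta]$, and so strictly decreasing on $[0,\delta]$. Choose also $b>0$ such that $e^b$ is rational and $H$ is differentiable at $b$.

**Lemma 7.** *There are positive integers $K_1,K_2$ such that every minimizer of*
$$S(y,z)=K_1F_a(y)+F_0(y-z)+K_2F_b(z)$$
*satisfies $0<|z|<\delta/4$. The minimizers form a nonempty compact set that is invariant under negation.*

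*Proof.* The last assertion holds because $S$ is continuous and even, and tends to infinity with $|y|+|z|$.

Choose $K_1$ with $K_1\bigl(F_a(0)-F_a(\delta)\bigr)>F_0(\delta)$. Then $S(\delta,0)<S(0,0)$, so the origin is not a minimizer.

A point $(y,0)$ with $y\ne0$ is not a minimizer either. Move $z$ a small distance $x$ toward $y$. The term $F_0(y-z)$ falls by at least a constant times $x$, because $H$ is convex and strictly increasing to the right of $0$ and decreasing to the left. The term $F_b(z)$ changes by $o(x)$, because $F_b'(0)=0$.

Finally, $F_b$ is even and strictly convex on $[-b,b]$. For $|z|\ge b$ we have $F_b(z)\ge H(2b)>2H(b)=F_b(0)$. Thus $F_b(z)-F_b(0)$ is bounded below by a positive constant on $|z|\ge\delta/4$. Comparing any minimizer with the origin gives
$$K_2\bigl(F_b(z)-F_b(0)\bigr)\le K_1F_a(0).$$
For large $K_2$, this forces $|z|<\delta/4$. ∎

## 4 Algorithms and lower bounds

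We now prove both sides of the dichotomy. We then enlarge the hardness gap when $g(0)$ is finite, and compare with targets that have no failure transitions.

### 4.1 Minimizing a tame divergence

Call $g$ *efficiently computable* if, for rational $t$, the value $g(t)$ can be computed within $2^{-k}$ in time polynomial in $k$ and the length of $t$. We use the same term for constants.

**Theorem 1.** *Let $g$ be smooth and tame. Suppose that $g$ and some $\lambda\in[\kappa_g,\lambda_g]$ are efficiently computable. Given a topology, a corpus that it accepts and $\eta\in(0,1)$, one can estimate $\mathrm{opt}_g$ within $\eta$ and find a probabilistic weighting with $D_g(p_s\|p_a)\le\mathrm{opt}_g+\eta$. The running time is polynomial in the input size and $\log(1/\eta)$.*

*Proof.* Let $N\ge3$ be the input size. We minimize $J$ over the convex set
$$\Omega=\{\theta:\ \|\theta\|_\infty\le R,\ \text{all outflows are at most }1-\tau\}.$$
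By Lemma 2, $J\ge\mathrm{opt}_g$ on $\Omega$. We show that $\min_\Omega J\le\mathrm{opt}_g+\eta/2$ for some $\tau\le1/4$ and $R$, with $R$ and $\log(1/\tau)$ polynomially bounded.

*Corpus probabilities are not too small.* Since $h'(1)\le0$, the function $h$ is positive and decreasing on $(0,1)$. We also have $h(t)\ge h'(1)\,t$ for all $t$, and $h(t)\le\gamma(t-1)$ for $t\ge1$.

Let $n_q$ be the number of symbols readable from $q$. Give the symbol transitions of $q$ weight $1/n_q$, and give a failure transition from $q$ to $q'$ weight $n_{q'}/n_q$. This weighting is probabilistic. It gives each corpus sentence probability at least $e^{-B}$, where $B=N\log N$. Hence $\mathrm{opt}_g\le h(e^{-B})+\gamma$.

Fix a probabilistic weighting $w$ within $\eta/4$ of the optimum, and put $t_x=w(x)/p_s(x)$. Since $p_s(x)\ge1/N$, the bounds above give
$$h(t_x)\le N\bigl(h(e^{-B})+O(1)\bigr)=O(N)\,h(e^{-B}).$$
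The convex function $z\mapsto h(e^{-z})$ vanishes at $0$, so $h(e^{-kB})\ge k\,h(e^{-B})$ for $k\ge1$. It follows that $t_x\ge e^{-O(NB)}$. Every $w^*(q,y)$ used by the corpus is therefore at least $e^{-O(NB)}$.

*The log-weights can be bounded.* Let $\theta^*(q,y)$ be the sum of the log-weights used to read $y$ from $q$. Consider the system
$$\begin{aligned}\theta^*(q,y)&=\log\bigl((1-2\tau)\,w^*(q,y)\bigr)&&\text{if the corpus uses }(q,y),\\ \theta^*(q,y)&\le\log\bigl((1-2\tau)\,w^*(q,y)+\tau/N\bigr)&&\text{otherwise.}\end{aligned}$$
It is feasible: multiply the symbol weights of $w$ by $1-2\tau$, and replace zero weights by sufficiently small positive ones. Every solution has outflows at most $1-\tau$.

Because there are no $\varphi$-cycles, we can introduce variables $a_q$ for states and $b_e$ for symbol transitions as follows. A failure transition from $q$ to $q'$ has log-weight $a_q-a_{q'}$, and a symbol transition $e$ leaving $q$ has log-weight $a_q-b_e$. Then $\theta^*(q,y)=a_q-b_e$, where $e$ is the transition that reads $y$.

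The system thus consists of difference constraints whose right sides have magnitude $\mathrm{poly}(N,\log(1/\tau))$. Shortest-path distances give a solution $\theta$ of polynomial magnitude. This determines $R$.

For this solution, each $x\in X$ has weight $(1-2\tau)^{|x|}w(x)$, and the total weight of all sentences is at most $1$. Efficient computability bounds $|h(e^z)|$ by $2^{\mathrm{poly}(N)}$ for $|z|\le\mathrm{poly}(N)$. Convexity then gives a Lipschitz bound of the same form. Therefore
$$J(e^\theta)\le\mathrm{opt}_g+\eta/4+\tau\,2^{\mathrm{poly}(N)},$$
and $\tau=\eta\,2^{-\mathrm{poly}(N)}$ suffices.

*Optimization.* The set $\Omega$ contains a ball of radius $1/(2N)$. Its center has failure weights $1$ and symbol weights $1/(4N)$.

Within distance $\tau/(2N)$ of $\Omega$, all outflows are at most $1-\tau/2$. There the infinite sum in (2) can be evaluated by solving the linear system for the values $Z(q)$. On this neighborhood $J$ is convex and bounded by $2^{\mathrm{poly}(N,\log(1/\eta))}$, which gives a Lipschitz bound of the same form near $\Omega$.

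The ellipsoid method minimizes such a function to additive error $\eta/4$ in polynomial time, given approximate evaluation, approximate membership, and inner and outer balls [13, Section 4.3]. Round the resulting weights to sufficiently close rationals and normalize them exactly by Lemma 2. The value of $J$ supplies the estimate. ∎

### 4.2 Hardness of the remaining divergences

We use a theorem of Berman and Karpinski [4]. There are constants $\chi_1>\chi_0>0$ for which it is NP-hard to distinguish 3-regular graphs on $n$ vertices with maximum cut at least $\chi_1n$ from those with maximum cut at most $\chi_0n$.

**Theorem 2.** *Let $g$ be a smooth generator that is not tame, or the total variation generator. There is $\eta_g>0$ such that estimating $\mathrm{opt}_g$ within $\eta_g$ is NP-hard. This holds for backoff-complete bigram topologies and corpora of two-word sentences.*

*Proof.* Fix a witness by Lemma 4. All constants below depend only on $g$.

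*From cuts to energies.* Let $S_*$ be the minimum of the switch in Lemma 7. Let $\rho\in(0,\delta/4)$ be the largest value of $z$ at a minimizer. Put
$$\Delta(r)=F_a(0)-F_a(2r),$$
which is positive for $0<r\le\delta/2$. By continuity, choose $\rho'\in(\rho,\delta/2)$ with $\chi_1\Delta(\rho)>\chi_0\Delta(\rho')$.

By compactness, there is $\varepsilon>0$ such that $S(y,z)\ge S_*+\varepsilon$ whenever $|z|\ge\rho'$. Choose a rational $\omega>0$ with $3\omega F_a(0)\le\varepsilon$, and put $R=S_*+\varepsilon$.

For a 3-regular graph on $n$ vertices, define the energy
$$\mathcal E=\sum_iS(y_i,z_i)+\omega\sum_{\text{edges }ij}F_a(z_i-z_j).$$
It is a sum of $9n$ terms of the form $cH(\cdot)$. Let $\overline{\mathcal E}$ be obtained by truncating each term at $R$.

Suppose that some cut has at least $\chi_1n$ edges. Put the switches on its two sides at opposite minimizers, with $z_i=\pm\rho$. Then $\mathcal E\le e_1n$, where
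$$e_1=S_*+\omega\bigl(\tfrac32F_a(0)-\chi_1\Delta(\rho)\bigr).$$

Suppose instead that every cut has at most $\chi_0n$ edges, and take any values of the variables. Put $z_i'=z_i$ if $|z_i|\le\rho'$, and $z_i'=0$ otherwise.

Each truncated switch contributes at least $\min\{S(y_i,z_i),R\}\ge S_*$. It contributes at least $S_*+\varepsilon$ if $z_i$ was changed. This extra amount covers the three incident terms $\omega F_a(z_i'-z_j')\le\omega F_a(0)$. Terms between unchanged vertices are at most $R$ and are not truncated. Hence
$$\overline{\mathcal E}\ge nS_*+\omega\sum_{\text{edges }ij}F_a(z_i'-z_j').$$
The last sum is concave on $[-\rho',\rho']^n$. It is therefore minimized at a corner, and each corner describes a cut. Thus $\overline{\mathcal E}\ge e_0n$, where
$$e_0=S_*+\omega\bigl(\tfrac32F_a(0)-\chi_0\Delta(\rho')\bigr)>e_1.$$
Write $e_0-e_1=4\sigma$.

*From energies to bipartite graphs.* Create a vertex in $U$ for each variable, and one reference vertex $o\in U$. The variable at $q$ is represented by $\log(u_q/u_o)$. Every term of $\mathcal E$ is then of the form treated in Lemma 6. Replace it by its own path, using the truncation level $R$ and error $\sigma/9$.

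The resulting graph has total weight $C_0$, a fixed multiple of $n$. In the small-cut case, every product measure on it costs at least $(e_0-\sigma)n$. In the large-cut case, some product measure costs at most $e_1n$ and has bounded ratios. Its mass $M$ is therefore $O(C_0)$.

*Normalization.* Add a disjoint reservoir from Lemma 5, with its weights multiplied by $LC_0$ for a large integer $L$. The total weight becomes $C=(1+L)C_0$.

In the large-cut case, give the reservoir mass $sLC_0$, where
$$s=1+\frac{C_0-M}{LC_0}=1+O(1/L).$$
The total mass is then $C$. By (4), the derivative of $\mathbb EG(sT)$ vanishes at $s=1$. The reservoir therefore costs
$$LC_0\,\mathbb EG(sT)=LC_0\,\mathbb EG(T)+C_0\cdot o(1)\qquad(L\to\infty).$$
Fix $L$ so that $s>0$ and the last term is at most $\sigma n$. Then fix the error $\xi$ of the reservoir so that $LC_0\xi\le\sigma n$.

After subtracting $LC_0\,\mathbb EG(T)$, the infimum of the cost at mass $C$ is at most $(e_1+\sigma)n$ in the large-cut case. It is at least $(e_0-2\sigma)n=(e_1+2\sigma)n$ in the small-cut case. By Lemma 3, the values of $\mathrm{opt}_g$ in the two cases lie on opposite sides of a fixed interval of constant length $\sigma n/C$.

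The reduction uses finitely many fixed rationals. Clearing denominators gives a corpus of $O(n)$ sentences, and the topology has $O(n^2)$ transitions. ∎

**Corollary 1.** *Assume $\mathrm P\ne\mathrm{NP}$.*

1. *If $g$ is smooth and $\mathrm{opt}_g$ can be estimated in polynomial time within every fixed additive error, then $D_g\ge c\,D_{\mathrm{KL}}$ for some $c>0$.*
2. *For rational $\alpha>0$, the minimum Rényi divergence of order $\alpha$ can be estimated in this sense if and only if $\alpha\ge1$.*

*Proof.* Claim 1 follows from Theorem 2 and Lemma 1.

For claim 2, order $1$ is KL. For the other orders, use the generators in Table 1. The Rényi divergence is $\log(1+D_g)/(\alpha-1)$ for $\alpha>1$, and $-\log(1-D_g)/(1-\alpha)$ for $\alpha<1$. The first map is Lipschitz on $[0,\infty)$, so Theorem 1 applies with $\lambda=0$. The second has derivative at least $1$, so it preserves the gap in Theorem 2. ∎

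### 4.3 Nearly perfect and nearly disjoint fits

The constant $\eta_g$ may be very small. When $g(0)$ is finite, we can obtain the largest possible gap under the Unique Games Conjecture [15].

We use the following consequence of a theorem of O'Donnell, Wu and Zhou [18]. Assume the conjecture. For every $\varepsilon>0$ there is an integer $B$ such that, given a list of equations $r_i-r_j=b$ with integer right sides in $[-B,B]$, it is NP-hard to distinguish these cases:

- some integer assignment satisfies a fraction at least $1-\varepsilon$ of the equations;
- no integer assignment satisfies more than half of them.

**Theorem 3.** *Assume the Unique Games Conjecture, and fix $\delta\in(0,1)$. For backoff-complete bigram topologies and corpora whose sentence length is bounded in terms of $\delta$, it is NP-hard to distinguish the following cases.*

1. *Some probabilistic weighting has $p_a(X)=1$ and $p_a\le(1+\delta)p_s$ everywhere.*
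2. *Every probabilistic weighting has $\sum_x\sqrt{p_s(x)p_a(x)}\le\delta$.*

*Consequently, if $g$ is not affine and $g(0)<\infty$, then $\mathrm{opt}_g$ is NP-hard to approximate within any constant factor.*

*Proof.* Put $\Lambda=600\log(1/\delta)$, and choose $\varepsilon<1/2$ with $e^{2\varepsilon(\Lambda+1)}\le1+\delta$. Given $m$ equations, create a vertex in $U$ for each variable that occurs. For each equation $r_i-r_j=b$, join $i$ to $j$ by a four-edge path with weights $(64^{B+b},1,1,64^B)$.

Let $C$ be the total weight and put $\nu=m/C$. Then $\nu\le1/4$, and $\nu$ is bounded below in terms of $B$. With $\zeta_k=\log(\mu_k/c_k)$, identity (5) reads
$$\zeta_1-\zeta_2+\zeta_3-\zeta_4=\log(u_i/u_j)-b\log64.\tag{6}$$

Suppose that an integer assignment violates at most $\varepsilon m$ equations. Set $u_i=64^{r_i}$. On the path of a satisfied equation, take every $\zeta_k=0$. On any other path, solve (6) by making one of $\zeta_2,\zeta_3$ negative and the rest zero. Then $\mu\le c$ on every edge, and the mass is at least $C-\varepsilon m$. After normalization, every ratio is at most $(1-\varepsilon\nu)^{-1}$.

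Suppose instead that no integer assignment satisfies more than half of the equations. Take any product measure of mass $C$. Round its vertex values to $r_i=\lfloor\log_{64}u_i+W\rfloor$, using one uniform $W\in[0,1)$. If the right side of (6) has absolute value below $1$, the rounded assignment satisfies that equation with probability at least $3/4$.

It follows that at least $m/3$ paths have a right side of absolute value at least $1$. Each such path has an edge with $|\zeta_k|\ge1/4$, and every edge weight is at least $1$. Hence
$$C-\sum_e\sqrt{c_e\mu_e}=\frac12\sum_ec_e\bigl(e^{\zeta_e/2}-1\bigr)^2\ge\frac m3\cdot\frac1{200}.\tag{7}$$
By continuity, the same lower bound holds when $u,v$ are only nonnegative.

Now take $\ell=\lceil\Lambda/\nu\rceil$ copies of the graph on disjoint vocabularies. A source sentence consists of one independently drawn edge from each copy, with a distinct separator word between consecutive copies. The corpus has $C^\ell$ sentences, which is polynomial.

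Build the bigram topology as in Lemma 3, with two changes. The $V$-states of a copy list the next separator, or $\dashv$ in the last copy. A separator's state lists the $U$-words of the next copy. On $X$, every probabilistic weighting factors into $\ell$ nonnegative product measures whose masses multiply to at most $1$. Every choice of $\ell$ positive product measures of mass $1$ is realized by the weights in Lemma 3.

In the first case, all sentence ratios are at most
$$(1-\varepsilon\nu)^{-\ell}\le e^{2\varepsilon(\Lambda+1)}\le1+\delta.$$
In the second case, (7) gives $\sum_x\sqrt{p_sp_a}\le(1-\nu/600)^\ell\le\delta$.

It remains to prove the last assertion. In case 1, convexity gives
$$\mathrm{opt}_g\le\frac{\delta\,g(0)+g(1+\delta)}{1+\delta},$$
which tends to $0$ with $\delta$. In case 2 we have $\sum_x\min(p_s,p_a)\le\delta$. The event $\{p_s>p_a\}$ thus has source probability at least $1-\delta$ and target probability at most $\delta$. By the data-processing inequality and lower semicontinuity, $\mathrm{opt}_g$ is bounded below by a quantity tending to $g(0)+g'(\infty)$. This limit is positive when $g$ is not affine. ∎

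The limit $g(0)+g'(\infty)$ is the largest value that $D_g$ can take. For total variation, the two cases have optimum at most $\delta$ and at least $1-\delta$.

### 4.4 Targets without failure transitions

A sentence makes a *choice* each time its path leaves a state with at least two outgoing transitions.

**Theorem 4.** *Fix an integer $\ell\ge3$ and a rational $\alpha\in(0,1)$, and let $g(t)=1-t^{1-\alpha}$. Consider topologies without failure transitions in which each corpus sentence makes at most $\ell$ choices.*

1. *If $\alpha\ge1-1/\ell$, the conclusion of Theorem 1 holds.*
2. *If $\alpha<1-1/\ell$, estimating $\mathrm{opt}_g$ within some additive constant is NP-hard.*

*Proof.* Put $\beta=1-\alpha$. We must maximize $\sum_xp_s(x)^\alpha p_a(x)^\beta$.

If $\beta\ell\le1$, each $p_a(x)^\beta$ is a monomial in the weights with nonnegative exponents summing to at most $1$. It is therefore concave. The feasible set is a product of simplices. Mixing in an amount $\tau$ of the uniform weighting lowers the objective by at most $\tau$, so we may keep the weights away from zero and apply the ellipsoid method.

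Suppose that $\beta\ell>1$, and take a 3-regular graph on $n$ vertices. For each vertex $i$, create a chain
$$\text{initial}\to(i,1)\to\cdots\to(i,\ell-1)\to\text{last}.$$
Each of its $\ell$ steps consists of two parallel transitions, called bits $0$ and $1$. The shared state "last" reads only $\dashv$. For each ordered pair of neighbors $i,j$, add a crossing transition from $(i,1)$ to $(j,\ell-1)$. All transitions have distinct labels.

The source gives weight $1$ to the all-zero and all-one sentences of each chain. It gives a small rational weight $\omega$ to each crossing sentence whose two bits differ. The total weight is $C=2n+6\omega n$.

A weighting is described by an arbitrary distribution over the $4n$ routes through the states, together with numbers $x_{i,k}\in[0,1]$. Here $x_{i,k}$ is the conditional probability of bit $1$ at step $k$ of chain $i$. Put
$$P_i=\prod_kx_{i,k}^\beta+\prod_k(1-x_{i,k})^\beta,\qquad R_{ij}=\bigl(x_{i,1}(1-x_{j,\ell})\bigr)^\beta+\bigl((1-x_{i,1})x_{j,\ell}\bigr)^\beta.$$
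By Hölder's inequality, the best distribution over routes achieves $(\Phi/C)^\alpha$, where
$$\Phi=\sum_iP_i^{1/\alpha}+\omega\sum_{(i,j)}R_{ij}^{1/\alpha}.$$

Let $\bar x_i$ be the mean of the $x_{i,k}$. The arithmetic–geometric mean inequality gives
$$P_i\le\bar x_i^{\beta\ell}+(1-\bar x_i)^{\beta\ell}\le1.$$
We have $P_i=1$ exactly when the vector $x_i$ is all zeros or all ones. Call these vectors *pure*. For pure vectors, $R_{ij}$ indicates whether $x_i\ne x_j$. A cut of at least $\chi_1n$ edges therefore gives $\Phi\ge n+2\omega\chi_1n$.

Put $\xi=(\chi_1-\chi_0)/3$. Choose disjoint open neighborhoods of the two pure vectors on which $R_{ij}^{1/\alpha}$ exceeds this indicator by at most $\xi$. Outside them, $P_i^{1/\alpha}\le1-\varepsilon$ for some $\varepsilon>0$. Choose $\omega$ with $6\omega\,2^{1/\alpha}\le\varepsilon$. Since $R_{ij}\le2$, the loss at a vertex outside these neighborhoods covers its six crossing terms.

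If every cut has at most $\chi_0n$ edges, it follows that
$$\Phi\le n+\omega(2\chi_0+3\xi)n=n+\omega(\chi_0+\chi_1)n.$$
This leaves a constant gap in $(\Phi/C)^\alpha$. ∎

A two-word sentence makes at most three choices, counting the end symbol. For such sentences, every rational order in $[2/3,1)$ is thus tractable without failure transitions and NP-hard with them.

### 4.5 Discussion

The positive side uses established tools: the logarithmic substitution of geometric programming [8], and weight pushing [16], with sums over paths through failure transitions as in [2]. We do not claim the convexity of KL in logarithmic coordinates as new. The contribution is condition (1), together with the proof that whenever it fails for a smooth divergence, no other efficient method can succeed unless P = NP.

The left side of (1) comes from normalization, which has no counterpart in the matrix problems of [9, 10]. Consider
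$$g(t)=t-1-\log t+\varepsilon(t-1)^2,\qquad 0<\varepsilon<\tfrac12.$$
Here $\psi'>0$, so fitting an *unnormalized* product measure is a convex problem. Yet $\kappa_g=\infty$, and fitting a probability distribution is NP-hard. In our reduction, the poorly fitted reservoir changes the marginal cost of probability mass enough to make the rest of the problem nonconvex.

Theorem 3 and the lower bound of Rohatgi et al. [19] are incomparable. Their approximation factor grows with the sentence length, for a richer class of targets learned from samples. Ours is an arbitrary constant, for a bigram target and a source that is written out in full.

## 5 Summary and discussion

We have classified the smooth $f$-divergences for the problem of weighting a deterministic automaton with failure transitions from a corpus. Tame divergences lead to an exact convex program, which is solvable in polynomial time under the computability assumption of Theorem 1. All others are NP-hard, already for backoff bigram models. Unless P = NP, the objective chosen in [20] is thus the weakest tractable one in this class, up to a constant factor. It cannot be replaced by a bounded divergence, and adding any positive multiple of reverse KL makes it hard.

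These are worst-case results, and they leave room for methods that work well on natural text. Theorem 1 concerns explicit corpora and gives no guarantee for sources presented as automata or neural networks. Theorem 3 is conditional on the Unique Games Conjecture. We have not classified nonsmooth generators in general, or all smooth generators for targets without failure transitions. Theorem 4 shows that in the latter setting the answer can depend on sentence length.
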